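# A determinant formula for the probability of equilibrium in large day-ahead electricity auctions with random non-convex bids and load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a uniform price day-ahead auction with non-convex bids has an exact competitive equilibrium. The network is linear. Bids are independent, with bounded quantities and continuously distributed limit prices, and their cost functions are otherwise arbitrary. The slope of mean supply is a matrix, which we split as $A+B$, where $B$ collects the jumps across non-convexities such as start-ups.

Take $n$ identically distributed bids, fixed locations and periods, a non-degenerate mean market, and a load whose uncertainty is large compared with one bid. We prove that the probability of equilibrium tends to $\det A/\det(A+B)$, with determinants taken on the price directions that the network allows. The number of fractional bids in the convex relaxation tends in law to a sum of independent Bernoulli variables. The limit probability can be positive even if no bid is convex. These results follow from a theorem for finite markets with an explicit error bound.

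When the non-convex bids are minimum profit bids whose start-up costs have bounded continuous densities, the same ratio governs paradoxical rejection. The least opportunity cost of a clearing solution is $O(1/n)$ in probability if and only if the ratio is positive.

## 1 Introduction

### 1.1 Existence of equilibrium in non-convex day-ahead electricity auctions

A day-ahead auction sets one electricity price for each location and each period of the following day. Ideally, every bidder receives the quantities it would choose at these prices, and the network is used optimally. Duality provides such an equilibrium when bids are convex. Start-up costs and minimum output levels can destroy it.

European market rules therefore settle for a near-equilibrium. Madani and Van Vyve [1] formulate these rules for bids with a minimum profit or maximum payment condition (MP bids). No accepted bid may lose money, but a profitable MP bid may be *paradoxically rejected*. Their starting point is that an exact equilibrium is usually not available.

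Data show that this depends strongly on the market. Hübner [2] examined nine countries over 281 days, holding net positions fixed. The duality gap was zero on over 80% of days in Austria, Switzerland and Poland, and on under 20% of days in France, Germany and Great Britain. This raises two questions. What determines the probability of equilibrium? And how much paradoxical rejection is needed on the other days?

### 1.2 Contribution and structure of this article

When prices rise, supply grows in two ways: running plants adjust their output, and further plants start. Let the matrices $A$ and $B$ be the corresponding parts of the slope of mean supply. Our main result is that

$$\Pr(\text{an equilibrium exists})\ \longrightarrow\ \frac{\det_V A}{\det_V(A+B)}$$

as the number of bids grows. Here $V$ is the space of price movements compatible with the congestion pattern. The result holds for independent, identically distributed bounded bids with continuously distributed limit prices, in fixed dimension, under the assumptions on the load and the mean market listed in Section 4. The kind of non-convexity is unrestricted, so it covers block bids, MP bids with ramping constraints, exclusive groups and full unit commitment offers.

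Section 2 gives a toy example and the model. Section 3 reviews earlier work, defines $A$ and $B$ for arbitrary bids, and proves the formula with an error bound in finite markets (Theorem 1). Section 4 takes the limit (Theorem 2). Section 5 treats MP bids with continuously distributed start-up costs. It counts the near-equilibria of [1] that have opportunity cost $O(1/n)$ and determines when they exist (Theorem 3). Section 6 works out examples.

## 2 Equilibrium and near-equilibrium with random bids

### 2.1 Position of the problem: a toy example

Two plants serve an inelastic load in a single period.

| Bid | Start-up cost | First step | Second step |
|---|---|---|---|
| MP1 | 100 | 10 MW at 10 | 10 MW at 40 |
| MP2 | 200 | 10 MW at 10 | 5 MW at 50 |

*Table 1: Toy instance*

The plants start at prices 20 and 30. The convexified supply curve thus has two start-up segments, of total length 20 MW, followed by two segments of total length 15 MW along which a running plant adjusts its output. An equilibrium exists unless the load falls strictly inside a start-up segment. For a load uniform on $[0,35]$, this has probability $15/(15+20)$.

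Both bids are non-convex, so the share of convex bids cannot explain this number. What matters is the share of the supply response that needs no change of commitment. With several periods there is no merit order, and determinants replace lengths.

### 2.2 Market model and notation

Vectors lie in $\mathbb R^d$, with one coordinate per location and period. Sales are positive and purchases negative.

| Symbol | Meaning |
|---|---|
| $I$, $C$ | hourly bids, and all other bids |
| $\theta_i$, $\xi_i$ | shape and price shift of bid $i$ |
| $Q_i$ | a fixed compact convex set containing the quantities of bid $i$ |
| $K$ | non-empty polyhedron of feasible net import vectors $y$ |
| $D$, $f$ | inelastic load and its density |
| $\pi$, $q_i$ | prices, and quantities of bid $i$ |
| $\det_V$ | determinant of a quadratic form restricted to a subspace $V$ |

Bid $i$ has cost $\theta_i(q)+\xi_i\cdot q$. The *shape* $\theta_i$ is a random proper lower semicontinuous function, jointly measurable and equal to $+\infty$ outside $Q_i$. Given $\theta_i$, the vector $\xi_i$ has a continuous density $g_i(\cdot\mid\theta_i)$. It shifts the limit prices of the bid. The bids and the load are independent.

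A bid is *one-dimensional* if $Q_i$ lies in a fixed line through the origin. A block bid with a given profile is an example. Bids in $I$ are convex and one-dimensional. Any bid may be placed in $C$.

The profit function of a shape is $\Pi(p)=\max_q\,[p\cdot q-\theta(q)]$. It is convex and Lipschitz.

An *MP bid* either trades nothing at no cost, or pays a start-up cost $F$ plus a convex operating cost $\theta^{on}(q)$. The function $\theta^{on}$ encodes bid curves, minimum acceptance ratios and ramping constraints. If $R$ is the profit function of $\theta^{on}$, then $\Pi=(R-F)^+$. The *margin* of the bid at prices $\pi$ is $R(\pi-\xi)-F$.

### 2.3 Relaxed equilibrium, fractional bids and paradoxical rejection

A *relaxed equilibrium* is a triple $(\pi,y,q)$ such that

$$\sum_i q_i+y=D,\qquad y\in\arg\max_{y'\in K}\pi\cdot y',\qquad q_i\in\partial\Pi_i(\pi-\xi_i).\tag{1}$$

These triples are the saddle points of the Lagrangian of the convexified welfare problem, so they form a convex set.

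Bid $i$ is *fractional* if $q_i$ does not maximize its true profit, that is, if $(\pi-\xi_i)\cdot q_i-\theta_i(q_i)<\Pi_i(\pi-\xi_i)$. Convex bids are never fractional. An *equilibrium* is a relaxed equilibrium without fractional bids.

We call $(\pi,y)$ the *outcome*. We write $V$ for the linear span of the normal cone of $K$ at $y$, and $m=\dim V$. For isolated locations, $K=\{0\}$ and $V=\mathbb R^d$.

A *near-equilibrium* is a set $S$ of MP bids together with an equilibrium of the market without $S$, at whose prices every bid of $S$ has a positive margin. The bids of $S$ are the paradoxically rejected ones, and the sum of their margins is the *opportunity cost*. These are the clearing solutions of [1], without price bounds. The MP auction selects one of largest welfare. An equilibrium, when it exists, is an optimal solution of that auction.

## 3 The probability of equilibrium in a finite market

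### 3.1 Existence of equilibrium: literature review

Starr [3] and Aubin and Ekeland [4] use the Shapley–Folkman lemma to bound the number of fractional bids in terms of $d$ alone. This does not say how often the number is zero. Baldwin and Klemperer [5] characterize the demand types for which indivisible goods always have an equilibrium. Stevens, Cramton and Toniotti [6] give a model and evidence that convex financial bids near the margin reduce side payments.

The closest work is Hübner's [2]. He assumes that convex and non-convex bidders have independent, identically distributed convex hulls. By symmetry, he obtains the lower bound $\binom{n_0}{d}/\binom nd$ on the probability of equilibrium, where $n_0$ of the $n$ bidders are convex. His bound needs no random load. It does not depend on the form of the bids, and it vanishes when $n_0<d$.

| Contribution | Bids | Random data | Conclusion |
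|---|---|---|---|
| [3], [4] | arbitrary | none | worst-case bound |
| [5] | unimodular demand types | none | existence |
| [2] | same law of convex hulls | bids | lower bound on the probability |
| This article | arbitrary shapes | bids and load | limit probability, and limit law of the number of fractional bids |

*Table 2: Comparison of results*

Our method has precedents in other fields. For one-dimensional step bids, (1) has the form of the optimality conditions of quantile regression. There, squared determinants and the Cauchy–Binet formula appear in Koenker and Bassett [7], and Knight [8] studies the limit law of the optimal basis. Inverting the optimality conditions of a randomized convex program is a technique of selective inference [9]. Lemma 1 is a Steiner formula of the kind that defines Hessian measures [10]. The new steps are the treatment of arbitrary multi-dimensional non-convex bids, the error bound, and the results on equilibria and near-equilibria.

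### 3.2 Two slopes of the supply function

We use two standard facts.

*Moreau's decomposition* [11, Theorem 31.5]. For a closed proper convex function $\Pi$, each $z\in\mathbb R^d$ is uniquely $p(z)+x(z)$ with $x(z)\in\partial\Pi(p(z))$. Both maps are 1-Lipschitz gradients of convex functions.

*The area formula* [12]. If $\Psi:\mathbb R^N\to\mathbb R^N$ is Lipschitz and $h\ge0$, then $\int h\,|\det D\Psi|\,dz=\int\sum_{z\in\Psi^{-1}(w)}h(z)\,dw$. In particular, almost every fibre is countable. So if the fibres are convex, almost every fibre has at most one point.

Fix a shape. For almost every $z$, the derivative $X$ of $x$ is symmetric, with eigenvalues $\lambda_a\in[0,1]$ and orthonormal eigenvectors $e_a$, which we choose measurably. The derivative of $p$ is $P=\mathrm{Id}-X$. For $J\subseteq\{1,\dots,d\}$, put

$$w_J(z)=\prod_{a\in J}\lambda_a\prod_{a\notin J}(1-\lambda_a),\qquad W(z)=\sum_a w_{\{a\}}(z)\,e_ae_a^{\top}.$$

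**Lemma 1 (A change of variables).** *Let $\Gamma$ be positive semidefinite. The map $\Psi_\Gamma=p+\Gamma x$ is onto and has convex fibres. Its Jacobian is*

$$\sum_J w_J\,\det(e_a\cdot\Gamma e_b)_{a,b\in J}.$$

*Proof.* The map differs from the identity by a bounded continuous map, so it is onto by Brouwer's theorem.

Suppose $p+\Gamma x=p'+\Gamma x'$. Monotonicity of $\partial\Pi$ gives

$$0\le(p-p')\cdot(x-x')=-(x-x')\cdot\Gamma(x-x').$$

Hence $\Gamma x=\Gamma x'$ and $p=p'$. The fibre is therefore $\{p+x':x'\in\partial\Pi(p),\ \Gamma x'=\Gamma x\}$, which is convex.

The Jacobian formula is the expansion of $\det(P+\Gamma X)$ by columns in the basis $(e_a)$. ∎

Fix prices $\pi$. A *state* of bid $i$ is a triple $s=(\theta,z,J)$. Its *quantity* is $x(z)$, its *degree* is $|J|$, and its *directions* are the $e_a$ with $a\in J$. Informally, these are the directions in which the bid is marginal. The state is fractional if $p(z)\cdot x(z)-\theta(x(z))<\Pi(p(z))$. Give the states the measure

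$$\mu_i(d\theta,dz,J)=\Pr(\theta_i\in d\theta)\;g_i(\pi-p(z)\mid\theta)\;w_J(z)\,dz.$$

Define

$$H_i(\pi)=\int_{\text{degree }1}ee^{\top}\,d\mu_i=\mathbb E\int g_i(\pi-p(z)\mid\theta_i)\,W(z)\,dz.\tag{2}$$

Let $B_i(\pi)$ be the same integral over fractional states, and $A_i(\pi)$ the integral over the other states. Both are positive semidefinite, and $H_i=A_i+B_i$.

**Lemma 2 (Interpretation of $\mu_i$ and $H_i$).**

1. *The part of $\mu_i$ of degree 0 is a probability measure. Under it, $(\theta,\pi-p(z))$ has the law of $(\theta_i,\xi_i)$. Almost surely the quantity is $\nabla\Pi(p(z))$ and the state is not fractional.*
2. *The image of $W(z)\,dz$ under $p$ is the distributional Hessian $D^2\Pi$. Hence $H_i$ is the distributional derivative of the mean supply $\bar q_i(\pi)=\mathbb E\,\nabla\Pi_i(\pi-\xi_i)$.*
3. *For a one-dimensional bid, almost every state has degree at most 1, and any direction lies along the line of the bid.*

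*Proof.* For 1, apply Lemma 1 with $\Gamma=0$ and the area formula. The function $\Pi$ is differentiable almost everywhere. A profit maximizer always exists and is a subgradient, so at such points it equals the gradient.

For 2, let $\psi$ be smooth with compact support. By Lemma 1, $\int\psi(\Psi_{t\Gamma})\det D\Psi_{t\Gamma}\,dz=\int\psi$ for all $t\ge0$. The right derivative at $t=0$ gives

$$\int\psi(p)\operatorname{tr}(\Gamma W)\,dz=-\int\nabla\psi(p)\cdot\Gamma x\;w_\emptyset\,dz=-\int\nabla\psi\cdot\Gamma\nabla\Pi\,dp.$$

As $\Gamma$ is an arbitrary positive semidefinite matrix, this identifies $D^2\Pi$. Convolving with $g_i$ and averaging over shapes gives the second assertion.

For 3, the range of $X$ lies in the line of the bid. ∎

The next lemma, proved in the appendix, computes the slopes of the usual bidding products.

**Lemma 3 (Interpretation of $A_i$ and $B_i$).**

1. *A block bid with minimum acceptance ratio $r$ has $B_i=rH_i$.*
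2. *Consider an MP bid. Suppose that, given $\theta^{on}$, the start-up cost is independent of $\xi$ and has a bounded continuous density $\varphi$, with distribution function $\Phi$. Then*

$$A_i=\mathbb E\int g_i(\pi-p\mid\theta^{on})\,\Phi(R(p))\,D^2R(dp),\qquad B_i=\mathbb E\big[\varphi(R)\,\nabla R\,\nabla R^{\top}\big],$$

*where $R$ and $\nabla R$ in the second formula are evaluated at $\pi-\xi$.*

Thus $A_i$ is the slope of output, counted when the plant is running. The matrix $B_i$ is the outer square of its production profile, weighted by the density of its margin at zero.

### 3.3 The law of the bids given the outcome

For a family $s=(s_i)$ of states, set $\operatorname{vol}_V(s)=0$ unless the degrees sum to $m$. In that case, $\operatorname{vol}_V(s)$ is the volume of the parallelepiped spanned by the projections onto $V$ of the $m$ directions.

**Lemma 4 (Exact conditional law).** *Almost surely there is at most one relaxed equilibrium. When it exists, put $z_i=q_i+\pi-\xi_i$. For almost every outcome $(\pi,y)$, the conditional law of $(\theta_i,z_i)_i$ is obtained by normalizing*

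$$f\Big(y+\sum_i x_i(z_i)\Big)\,\operatorname{vol}_V(s)^2\,\prod_i\mu_i(ds_i)\tag{3}$$

*and forgetting the sets $J_i$.*

*Proof.* Fix the shapes and put $z_0=y+\pi$. The network condition in (1) says that $y$ is the projection of $z_0$ onto $K$. This projection is piecewise affine. Almost everywhere, the derivatives of $y(z_0)$ and $\pi(z_0)$ are the orthogonal projections onto $V^\perp$ and $V$.

Consider the Lipschitz map

$$\Psi\big(z_0,(z_i)_i\big)=\Big(y(z_0)+\sum_ix_i(z_i),\ \big(\pi(z_0)-p_i(z_i)\big)_i\Big).$$

Its fibre over $(D,(\xi_i)_i)$ is in affine bijection with the set of relaxed equilibria. So the fibres are convex, which gives almost sure uniqueness. By the area formula, on the event of existence, $(z_0,(z_i)_i)$ has density

$$f\Big(y+\sum_ix_i\Big)\prod_ig_i(\pi-p_i\mid\theta_i)\;|\det D\Psi|.$$

If all $P_i$ are invertible, a Schur complement gives

$$|\det D\Psi|=\det\nolimits_V\Big(\sum_iX_iP_i^{-1}\Big)\prod_i\det P_i .$$

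Now $X_iP_i^{-1}=\sum_a\frac{\lambda_{ia}}{1-\lambda_{ia}}e_{ia}e_{ia}^\top$. By the Cauchy–Binet formula,

$$|\det D\Psi|=\sum_{(J_i)}\operatorname{vol}_V(s)^2\prod_iw_{J_i}(z_i).$$

Both sides are continuous in the eigenvalues, so the identity also holds for singular $P_i$. Multiply by the law of the shapes and condition on $z_0$. ∎

From now on we regard the $J_i$ as auxiliary random variables, so that the states have a conditional law proportional to (3).

### 3.4 The determinant formula

Fix an outcome. Let $A$, $B$, $H$ be the sums of the $A_i(\pi)$, $B_i(\pi)$, $H_i(\pi)$. Suppose that $H$ is finite and positive definite on $V$. Let $\Lambda$ be the symmetric matrix that inverts the restriction of the form $H$ to $V$ and vanishes on $V^\perp$. Then $\Lambda q$ is the price impact of a quantity $q$.

Three numbers control the error.

- The number $\varepsilon$ measures the effect of one bid on the load density. We require $f(y+\sum q_i)\le e^{\varepsilon}f(y+\sum q_i')$ whenever $q,q'\in\prod_iQ_i$ differ for only one bid.
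- The number $\tau=\sum_{c\in C}\operatorname{tr}(\Lambda H_c)\le m$ measures the part of the slope supplied by $C$.
- The number $\eta=\sum_{c\in C}\kappa_c^2$ measures price impacts. For one-dimensional bids, $\kappa_c=0$. For the others, $\kappa_c$ is any positive number such that

$$\mathbb E\int\sup_{q\in Q_c}g_c\big(w+\Lambda q/\kappa_c\mid\theta_c\big)\,dw\le2.\tag{4}$$

For example, if $\log g_c$ is $1/\sigma$-Lipschitz, any positive $\kappa_c\ge\max_{q\in Q_c}|\Lambda q|/(\sigma\log2)$ will do. So $\kappa_c$ compares the price impact of a bid with the dispersion of its limit prices.

**Theorem 1 (Finite markets).** *Let $N_c$ indicate that bid $c$ is fractional. For almost every outcome satisfying the above conditions with $\varepsilon\le1/10$, the conditional law of $(N_c)_{c\in C}$ is within total variation distance $4(\varepsilon\tau+\eta)$ of the law with generating function*

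$$(t_c)_{c\in C}\ \longmapsto\ \frac{\det_V\big(A+\sum_ct_cB_c\big)}{\det_VH}.\tag{5}$$

*In particular,*

$$\left|\Pr(\text{an equilibrium exists}\mid\pi,y)-\frac{\det_VA}{\det_V(A+B)}\right|\le4(\varepsilon\tau+\eta).$$

The constant does not depend on $d$ or on the number of bids. If all bids are one-dimensional and $f$ is constant on $y+\sum_iQ_i$, the formula is exact.

The proof uses a theorem of Lyons [13, Theorem 2.7]. For a subspace $\mathcal L\subseteq\mathbb R^I$, let $\mathbf P^{\mathcal L}$ be the law on subsets of $I$ of size $\dim\mathcal L$ that is proportional to the squared maximal minors of a basis matrix of $\mathcal L$. *If $\mathcal L\subseteq\mathcal L'$, then $T\sim\mathbf P^{\mathcal L}$ and $T'\sim\mathbf P^{\mathcal L'}$ can be coupled so that $T\subseteq T'$.*

*Proof of Theorem 1.* We may assume $\varepsilon\tau+\eta<1/4$. Replace each direction $e$ by $v=\Lambda^{1/2}e\in V$. Then $\operatorname{vol}_V(s)^2$ is a constant multiple of $\det(v)^2$, the squared determinant of the $m$ vectors. Put

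$$\nu=\det(v)^2\prod_i\mu_i,\qquad G_i=\Lambda^{1/2}H_i\Lambda^{1/2},\qquad G=\sum_{c\in C}G_c.$$

The $G_i$ sum to the identity on $V$, and $\operatorname{tr}G=\tau$.

*Step 1: the load density.* A *configuration* specifies which bids of $C$ have positive degree, and their states. Let $k$ be the sum of their degrees. We claim that there is a constant $\bar f>0$ such that the $\nu$-mean of $f(y+\sum x_i)$, given the configuration, equals $\chi\bar f$ with

$$e^{-2\varepsilon k}\le\chi\le e^{2\varepsilon k}.\tag{6}$$

Only configurations of positive weight matter. Their $k$ vectors are independent. Let $V'$ be the orthogonal complement of their span in $V$.

For $i\in I$, let $h_i$ be the mass of $\mu_i$ in degree 1, and $v_i$ its fixed vector. For a subspace $U\subseteq V$, put

$$\mathcal L(U)=\big\{(\sqrt{h_i}\,v_i\cdot u)_{i\in I}:u\in U\big\}.$$

Given the configuration, the set $T$ of hourly bids of degree 1 has $m-k$ elements. Its probability is proportional to the squared determinant of the projections of the vectors $\sqrt{h_i}v_i$, $i\in T$, onto $V'$. That is, $T\sim\mathbf P^{\mathcal L(V')}$. Given $T$, all states outside the configuration are independent, each drawn from the normalized part of $\mu_i$ of the appropriate degree.

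Couple $T\subseteq T'\sim\mathbf P^{\mathcal L(V)}$. Since $|T'|\le m$, we have $|T'\setminus T|\le k$. Redraw the bids of $T'\setminus T$ in degree 1, and those of the configuration in degree 0. This changes at most $2k$ bids, and the resulting law does not depend on the configuration. Let $\bar f$ be the mean of $f(y+\sum x_i)$ under that law. The definition of $\varepsilon$ gives (6). For almost every outcome (3) is a non-zero measure, so $\bar f>0$.

By Lemma 2, the $N_c$ depend only on the configuration. By Lemma 4, their conditional law is therefore their law under the normalized measure $\chi\nu$.

*Step 2: a determinantal measure.* Take the disjoint union, over all bids, of the states of degree 1, with the measures $\mu_i$. Give ordered $m$-tuples of such states the density $\det(v)^2/m!$, and call the result $\nu^\circ$. For bounded $t$, the Cauchy–Binet formula for integrals reads

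$$\int\prod_{j=1}^mt(s_j)\,d\nu^\circ=\det\nolimits_V\Big(\sum_i\int_{\text{degree }1}t\,vv^\top d\mu_i\Big).\tag{7}$$

Taking $t=1$ shows that $\nu^\circ$ is a probability measure. Now take $t=t_c$ on the fractional states of bid $c$, and $t=1$ elsewhere. This shows that the numbers of fractional states have generating function (5) under $\nu^\circ$.

Let $\nu_1$ be the part of $\nu$ on which all degrees are at most 1. After integrating out the states of degree 0 and ignoring order, $\nu_1$ is the restriction of $\nu^\circ$ to tuples from distinct bids.

Put $\omega=(e^{2\varepsilon}-1)\tau$. Under $\nu^\circ$, let $k$ count the states that belong to bids of $C$. By (6) and (7),

$$\int|\chi-1|\,d\nu_1\le\int(e^{2\varepsilon k}-1)\,d\nu^\circ=\det\nolimits_V\big(\mathrm{Id}+(e^{2\varepsilon}-1)G\big)-1\le e^{\omega}-1.\tag{8}$$

*Step 3: repeated bids.* Let $c$ be a bid that is not one-dimensional. Let $a_{c,j}$ be the $\mu_c$-integral, over states of degree $j$, of the Gram determinant of their $j$ vectors $v$. Then $a_{c,0}=1$ and $a_{c,1}=\operatorname{tr}G_c$.

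Apply Lemma 1 with $\Gamma=\Lambda/\kappa_c$, and write $p=\Psi_\Gamma-\Gamma x$ with $x\in Q_c$. The area formula and (4) give

$$\sum_ja_{c,j}\kappa_c^{-j}=\mathbb E\int g_c(\pi-\Psi_\Gamma+\Gamma x\mid\theta_c)\det D\Psi_\Gamma\,dz\le2.$$

Since $\kappa_ce^{2\varepsilon}\le1$, it follows that

$$\operatorname{tr}G_c\le\kappa_c,\qquad\sum_{j\ge2}a_{c,j}e^{2\varepsilon j}\le e^{4\varepsilon}\kappa_c^2.\tag{9}$$

By (7), the expected number of pairs of states of bid $c$ under $\nu^\circ$ is the second elementary symmetric function of the eigenvalues of $G_c$. This is at most $\kappa_c^2/2$. A one-dimensional bid is never repeated, because its vectors are parallel. Hence

$$\nu^\circ(\text{some bid is repeated})\le\eta/2.\tag{10}$$

*Step 4: degrees above 1.* Fix the non-empty set of bids of degree at least 2, and their states. Let $V'$ be the orthogonal complement of their vectors in $V$. Then $\det(v)^2$ is the Gram determinant of these vectors, times the squared determinant of the projections of the other vectors onto $V'$.

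By Fischer's inequality, the first factor is at most the product of the Gram determinants of the individual bids. Integrate the second factor over the other bids, with a weight $e^{2\varepsilon}$ for each bid of $C$ of degree 1. Allowing all bids, with repetitions, only increases this integral. By (7) applied on $V'$, it is at most

$$\det\nolimits_{V'}\big(\mathrm{Id}+(e^{2\varepsilon}-1)G\big)\le e^{\omega}.$$

Now integrate over the fixed states and sum over the sets. By (6) and (9),

$$\int\chi\,d(\nu-\nu_1)\le e^{\omega}\Big(\prod_c(1+e^{4\varepsilon}\kappa_c^2)-1\Big)\le e^{\omega}\big(\exp(e^{4\varepsilon}\eta)-1\big).\tag{11}$$

*Step 5: conclusion.* The image of $\chi\nu$ under $(N_c)$ differs from the law (5), in $\ell^1$ norm, by at most the sum of the bounds (8), (10) and (11).

We have $\omega\le2.22\,\varepsilon\tau\le0.555$ and $e^{4\varepsilon}\le1.5$. So (8) is at most $3\varepsilon\tau$, and (11) is at most $1.75\times1.83\,\eta$. The sum is at most $4(\varepsilon\tau+\eta)$. Normalizing a positive measure at most doubles its $\ell^1$ distance to a probability measure, and total variation distance is half the $\ell^1$ distance. This proves the first assertion.

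By uniqueness, an equilibrium exists exactly when all $N_c$ vanish. Setting all $t_c=0$ in (5) gives the second assertion. ∎

## 4 Handling large markets

We now fix $d$ and let the number $n$ of bids grow, under the following assumptions.

**(L1)** The bids are identically distributed, with a law that does not depend on $n$. Their quantities have norm at most $M$, and $\mathbb E\int\sup_{|v|\le1}g(w+v\mid\theta)\,dw<\infty$.

The common law may mix any kinds of bids. From now on, $A$, $B$, $H$ and $\bar q$ refer to a single bid.

**(L2)** The network is $nK$. The load $D_n$ has a density, and $D_n/n\to\delta$ in probability. For each fixed $v$, the total variation distance between the laws of $D_n+v$ and $D_n$ tends to 0.

For example, take $D_n=n\delta+\sigma_nZ$, where $Z$ has any density, $\sigma_n\to\infty$ and $\sigma_n=o(n)$. Some condition of this kind is needed. In one period, indivisible unit blocks facing a feasible integer load always have an equilibrium, although $A=0$.

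**(L3)** The mean market is non-degenerate. That is, $\bar q(\pi^*)+y^*=\delta$ for some $y^*\in K$ and some $\pi^*$ in the relative interior of the normal cone of $K$ at $y^*$, and $H(\pi^*)$ is positive definite.

Let $V$ be the span of this cone. Let $\beta_1,\dots,\beta_m\in[0,1]$ be the eigenvalues of the form $B(\pi^*)$ relative to $H(\pi^*)$ on $V$, and put

$$\rho=\frac{\det_VA(\pi^*)}{\det_VH(\pi^*)}=\prod_{j=1}^m(1-\beta_j).$$

**Theorem 2 (Large markets).** *Assume (L1)–(L3). A relaxed equilibrium exists with probability tending to 1. Its number of fractional bids converges in law to a sum of independent Bernoulli variables with parameters $\beta_1,\dots,\beta_m$. In particular, the probability that an equilibrium exists tends to $\rho$.*

*Proof.* We have $\|W\|\le1$ and $|z-p(z)|\le M$. By (L1) and dominated convergence, the matrices $A$, $B$, $H$ are bounded and continuous in $\pi$. By Lemma 2, $\bar q$ is continuously differentiable with derivative $H$.

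*Convergence of the outcome.* The functions

$$\Pi^{(n)}(\pi)=\frac1n\sum_i\big[\Pi_i(\pi-\xi_i)-\Pi_i(-\xi_i)\big]$$

are convex and $M$-Lipschitz. By the law of large numbers they converge in probability, uniformly on compact sets, to a function with gradient $\bar q$.

The prices satisfying (1) are the minimizers of

$$\Pi^{(n)}(\pi)-\pi\cdot D_n/n+\sup_{y\in K}\pi\cdot y.$$

By (L3), the limit of this convex objective has the unique minimizer $\pi^*$. So a minimizer $\pi_n$ exists with probability tending to 1, and $\pi_n\to\pi^*$ in probability. Subgradients of $\Pi^{(n)}$ at points tending to $\pi^*$ converge to $\bar q(\pi^*)$ [11, Theorem 24.5]. Hence $y_n/n\to y^*$.

Let $K^*$ be the smallest face of $K$ containing $y^*$. The smallest face containing a nearby point of $K$ contains $K^*$. The normal cones of strictly larger faces lie in the relative boundary of the normal cone of $K^*$, so they stay away from $\pi^*$. Therefore, with probability tending to 1, $y_n/n$ lies in the relative interior of $K^*$, and the outcome has price space $V$.

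*Smoothing the load.* Let $Z$ be independent of everything else, with density proportional to $e^{-|z|}$, and fix $\sigma\ge20M$. By (L2) and dominated convergence, replacing $D_n$ by $D_n+\sigma Z$ changes all probabilities by $o(1)$. The new log-density is $1/\sigma$-Lipschitz, so we may take $\varepsilon=2M/\sigma$.

*Applying Theorem 1.* Place all bids in $C$, so that $\tau=m$. For prices near $\pi^*$, we have $\|\Lambda\|=O(1/n)$. By (L1) and dominated convergence, there is $r_0>0$ with $\mathbb E\int\sup_{|v|\le r_0}g(w+v\mid\theta)\,dw\le2$. So (4) holds with $\kappa_c=O(1/n)$, and $\eta=O(1/n)$.

With all $t_c=t$, the function (5) converges in probability to

$$\frac{\det_V\big(A(\pi^*)+tB(\pi^*)\big)}{\det_VH(\pi^*)}=\prod_j(1-\beta_j+\beta_jt).$$

Average over outcomes. The upper limit of the total variation error is at most $8Mm/\sigma$, and $\sigma$ is arbitrarily large. ∎

The proof is unchanged if a fixed number of the $n$ bids is removed.

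## 5 Paradoxical rejection under minimum profit conditions

We add one assumption.

**(L4)** Each bid is either convex or an MP bid as in Lemma 3(2), and the densities $\varphi$ have a common bound $\bar\varphi$.

Convex bids cannot be paradoxically rejected, and we set $\varphi=0$ for them. Let $\gamma=\mathbb E\,\varphi(R(\pi^*-\xi))$ be the density of margins at zero.

**Theorem 3 (Near-equilibria).** *Assume (L1)–(L4).*

1. *Fix $k\ge0$ and $t\ge0$. The expected number of near-equilibria with exactly $k$ paradoxically rejected bids and opportunity cost at most $t/n$ tends to*
$$\rho\,\frac{(\gamma t)^k}{(k!)^2}.$$
*The sum of these expectations over $k$ converges to the sum of the limits.*
2. *If $\rho=0$, then for every $t$ the probability that some near-equilibrium has opportunity cost at most $t/n$ tends to 0.*
3. *If $\rho>0$, then for every $\alpha>0$ there is $t$ such that the following holds for all large $n$. With probability at least $1-\alpha$, some near-equilibrium has at most $t$ paradoxically rejected bids and opportunity cost at most $t/n$. On this event, the welfare of the MP auction is within $t/n$ of the unrestricted optimum.*

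*Proof of 1 and 2.* We use a first-moment count, in the spirit of Lueker's analysis of random knapsack problems [14].

Fix a set $S$ of $k$ bids. By Lemma 4, it almost surely gives at most one near-equilibrium. By Theorem 2, the market without $S$ has an equilibrium with probability tending to $\rho$, and its prices tend to $\pi^*$.

The bids of $S$ are independent of that market. At prices $\pi$, the margin of each has the density $a\mapsto\mathbb E\,\varphi(R(\pi-\xi)-a)$, whose total mass is the probability of being an MP bid. This density is at most $\bar\varphi$, is continuous in $(\pi,a)$, and equals $\gamma$ at $(\pi^*,0)$.

The positive vectors of $k$ margins with sum at most $t/n$ fill a volume $(t/n)^k/k!$. Multiplying by $\binom nk$ gives the stated limit. The $k$-th expectation is always at most $(\bar\varphi t)^k/(k!)^2$, so we may sum over $k$. Part 2 follows from Markov's inequality.

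*Proof of 3.* We remove all bids whose margin is small at a suitable target price, and show that the remaining market clears close to that price.

Let $L$ be a large constant. We let $n\to\infty$ first and then $L\to\infty$. Smooth the load as in Section 4 with $\sigma=L$, so that $\varepsilon=2M/L$.

Condition on the outcome $(\pi_n,y_n)$, and on the bids of positive degree and their states. There are at most $d$ such bids. By Lemmas 2 and 4, the other bids have their original product law, reweighted by $f$. Reveal them one at a time. Each then has a conditional density between $e^{-\varepsilon}$ and $e^{\varepsilon}$ relative to its original law.

*The target price.* Evaluate $A$, $B$, $H$ at $\pi^*$, and put $b=\mathbb E[\varphi(R)\nabla R]$, with $R$ and $\nabla R$ evaluated at $\pi^*-\xi$. Choose $v\in V$ with $Hv-b\perp V$. For $u$ in the ball $\mathcal U=\{u\in V:|u|\le1/(2M)\}$, put

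$$\pi(u)=\pi_n+\frac Ln(v+u).$$

Let $S$ be the set of MP bids whose margin at $\pi(0)$ lies in $[-L/n,L/n]$. Then $\mathbb E|S|\le d+2e^{\varepsilon}\bar\varphi L$.

Margins are $M$-Lipschitz. So at all the prices $\pi(u)$, the MP bids outside $S$ have non-zero margin, and the bids in $S$ have margin at most $2L/n$.

*Mean excess supply.* Write $q_i(\pi)=\nabla\Pi_i(\pi-\xi_i)$ and

$$\Delta_i(u)=\mathbf 1_{i\notin S}\,q_i(\pi(u))-q_i(\pi_n).$$

Let $\mathbb E_0$ denote expectation under the original law of a bid, with $\pi_n$ held fixed. The following limits hold as $n\to\infty$ and $\pi_n\to\pi^*$. First,

$$\frac nL\,\mathbb E_0\big[q_i(\pi(u))-q_i(\pi_n)\big]\to H(v+u).$$

An MP bid lies in $S$ and runs at $\pi(u)$ when $R(\pi(0)-\xi)-L/n\le F<R(\pi(u)-\xi)$. Integrate over $F$, substitute $p=\pi(0)-\xi$, and use that $R$ is differentiable almost everywhere. Dominated convergence and Lemma 3 give

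$$\frac nL\,\mathbb E_0\big[\mathbf 1_{i\in S}\,q_i(\pi(u))\big]\to\mathbb E\big[\varphi(R)(1+\nabla R\cdot u)\nabla R\big]=b+Bu.$$

Subtracting the two limits,

$$\frac nL\,\mathbb E_0\,\Delta_i(u)\to(Hv-b)+Au.\tag{12}$$

We also have $\mathbb E_0|q_i(\pi')-q_i(\pi)|\le|\pi'-\pi|\sup\operatorname{tr}H(\cdot)$. For smooth $\Pi$, this holds because the norm of a positive semidefinite matrix is at most its trace. The general case follows by mollification and Fatou's lemma. Together with $\Pr_0(i\in S)\le2\bar\varphi L/n$ and $|\Delta_i|\le2M$, this gives

$$\mathbb E_0|\Delta_i(u)|+\mathbb E_0|\Delta_i(u)|^2=O(L/n)\tag{13}$$

uniformly on $\mathcal U$, with a constant independent of $L$.

*Clearing the remaining market.* Let $q_i$ be the quantities in the relaxed equilibrium. Consider the convex function

$$Y(u)=\frac n{L^2}\sum_{i\notin S}\big[\Pi_i(\pi(u)-\xi_i)-\Pi_i(\pi(0)-\xi_i)\big]-\frac1L\,u\cdot\sum_iq_i .$$

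The bids of positive degree contribute $O(1/L)$. Each other bid contributes $L^{-1}\int_0^1u\cdot\Delta_i(su)\,ds$.

By (12) and (13), the successive conditional means of these contributions sum to $\frac12u\cdot Au+O(\varepsilon)+o(1)$. Their deviations from the conditional means are martingale differences, of total variance $O(1/L)$. So $Y(u)\to\frac12u\cdot Au$ in probability, for each $u\in\mathcal U$.

Pointwise convergence of convex functions is uniform on compact subsets of the relative interior [11, Theorem 10.8]. As $\rho>0$, the form $A$ is positive definite on $V$. Hence, with probability tending to 1, $Y$ has a minimizer $u$ in the relative interior of $\mathcal U$. There are then $q_i'\in\partial\Pi_i(\pi(u)-\xi_i)$, for $i\notin S$, such that

$$\Delta=\sum_{i\notin S}q_i'-\sum_iq_i\ \perp\ V.$$

No $q_i'$ is fractional, because each remaining bid is convex or has non-zero margin.

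Put $y'=y_n-\Delta$. By the convergence of subgradients used in Section 4, and since $|S|/n\to0$, we have $\Delta/n\to0$. So $y'/n$ lies in the affine hull of $K^*$ and tends to $y^*$. Likewise $\pi(u)$ lies in $V$ and tends to $\pi^*$. With probability tending to 1, therefore, $y'\in nK^*$ and $\pi(u)$ lies in the normal cone of $K^*$.

Thus $(\pi(u),y',q')$ is an equilibrium of the market without $S$. Bids of $S$ with non-positive margin are content to be rejected. We obtain a near-equilibrium with at most $|S|$ paradoxically rejected bids and opportunity cost at most $2L|S|/n$. Choose $L$ large, and then choose $t$ by Markov's inequality for $|S|$.

Finally, the welfare of a near-equilibrium equals the Lagrangian upper bound at its prices, minus its opportunity cost. This proves the last assertion. ∎

Since $\sum_k(\gamma t)^k/(k!)^2\le e^{2\sqrt{\gamma t}}$, part 1 also gives a lower bound on opportunity costs. The probability that any clearing solution has opportunity cost at most $t/n$ is asymptotically at most $\rho\,e^{2\sqrt{\gamma t}}$.

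## 6 Worked examples

All examples are understood under (L1)–(L3).

**Identically distributed convex hulls.** Suppose that a fraction $\beta$ of the bids is non-convex, and that both kinds have the same law of convex hulls. Then $B\preceq\beta H$, so $\rho\ge(1-\beta)^m$. For $m=d$, this is the limit of the bound of [2]. Equality holds if the non-convex bids are indivisible blocks.

**Baseload blocks.** Take one location and $d$ periods. Let hourly bids give $A=a\,\mathrm{Id}$, and let indivisible blocks with flat profiles give $B=b\,\mathbf 1\mathbf 1^\top$. Then

$$\rho=\frac1{1+db/a}.$$

If $d=24$ and blocks supply 20% of the slope in each hour, then $\rho=1/7$. Blocks with the same share in the previous example give $0.8^{24}<0.005$.

**A market with no convex bid.** Take one location, and let every plant submit an MP bid with $\theta^{on}(q)=|q|^2/2$ on a box. Suppose that $x=\pi^*-\xi$ stays in a compact subset of the interior of the box, away from 0. Suppose also that $\Phi(r)=\varphi_0r$ on an open interval containing all values of $R=|x|^2/2$. Lemma 3 gives

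$$A=\tfrac12\varphi_0\,\mathbb E|x|^2\,\mathrm{Id},\qquad B=\varphi_0\,\mathbb E\,xx^\top.$$

Hence $\operatorname{tr}(A^{-1}B)=2$. Since $1/\rho=\det(\mathrm{Id}+A^{-1}B)$,

$$e^{-2}\le\rho\le\tfrac13$$

for every number of periods. The lower bound of [2] is zero here.

## 7 Conclusions

In a large non-degenerate market with independent random bids and a sufficiently uncertain load, the probability of equilibrium is a ratio of two determinants. It compares the response of supply that involves no jump with the total response. For MP bids with continuously distributed start-up costs, positivity of this ratio also decides whether the market can be cleared at an opportunity cost $O(1/n)$.

The results take bids as given and do not address strategic behaviour. Theorems 2 and 3 keep the number of locations and periods fixed. They do not cover the minimum income orders discussed in [1], whose acceptance condition uses costs absent from the welfare function. We have not tested the formula on market data. Lemma 3 expresses both matrices through the bids near the clearing prices, which suggests how such a test could be made.

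## Appendix A. Omitted proofs

### A.1 Proof of Lemma 3

*Part 1.* Let the block have profile $Q\ne0$ and total cost $c_0$, so that $\Pi(p)=(p\cdot Q-c_0)^+$. The matrix $W$ vanishes almost everywhere outside the slab of points $z=p+tQ$ with $p\cdot Q=c_0$ and $0<t<1$. On the slab, $x(z)=tQ$ and $W=QQ^\top/|Q|^2$. So the integrand of (2) does not depend on $t$. The state is fractional exactly when $t<r$, which gives $B_i=rH_i$.

*Part 2.* Fix $\theta^{on}$ and $F$. Let $\mathcal B_F$ be the image under $p$ of $W\,dz$ restricted to fractional states. On the open set $\{R\ne F\}$, no state is fractional, and $D^2\Pi=\mathbf 1_{R>F}\,D^2R$.

A non-fractional state with $R(p)=F$ has $x=0$ or $x\in\partial R(p)$. Two Lipschitz maps have equal derivatives almost everywhere on the set where they agree. So $W=0$ almost everywhere on $\{x(z)=0\}$. Where $x(z)\in\partial R(p(z))$, the Moreau decompositions for $\Pi$ and for $R$ agree, and hence so do their matrices $W$ almost everywhere.

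By Lemma 2(2), the non-fractional states over $\{R=F\}$ therefore contribute at most $D^2R(\{R=F\})$. This is zero for all but countably many $F$. For the other values of $F$,

$$\mathcal B_F=D^2(R-F)^+-\mathbf 1_{R>F}\,D^2R .$$

Now average over $F$. The mean gradient of $(R-F)^+$ is $\Phi(R)\nabla R$. The function $\Phi(R)$ is Lipschitz, and $\nabla R$ is bounded and of locally bounded variation. The product rule gives

$$D\big(\Phi(R)\nabla R\big)=\Phi(R)\,D^2R+\varphi(R)\,\nabla R\,\nabla R^\top dp.$$

So the mean of $\mathcal B_F$ is the second term, and the mean non-fractional part is the first. The density $g_i$ does not depend on $F$. Integrating against $g_i(\pi-p\mid\theta^{on})$ and averaging over $\theta^{on}$ gives both formulas. ∎
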